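\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Fq}{\F_q}
\newcommand{\K}{\overline{\F}_q}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\bfn}{\mathbf{n}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\spac}{\F^{\bfn\times\bfm}_q}
\newcommand{\srk}{\mathrm{srk}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\cork}{\mathrm{cork}}
\newcommand{\Lin}{L(q,\bfn,\bfm,d)}
\newcommand{\Del}{D(q,\bfn,\bfm,d)}
\newcommand{\SDP}{\mathrm{SDP}(q,\bfn,\bfm,d)}
\DeclareMathOperator{\tr}{tr}

\title{A determinantal bound for linear sum-rank-metric codes with unequal blocks and unbounded Singleton defect}
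\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When all blocks of a sum-rank-metric space have the same number of columns, linear codes attain the Singleton bound over every large field. We show that for unequal blocks the bound can overestimate the dimension of the best linear code by a constant factor, over every finite field.

Consider a space made of one $a\times a$ block and at least $15a^9$ smaller square blocks whose sizes are coprime to $a$, with $N$ rows in total. We prove that a linear code of minimum distance at least $N-1$ has dimension at most $3a/2$. If the smaller blocks have size $b=a-1$, this is asymptotically three quarters of the Singleton value $2b$. For the same block sizes and every distance from $15a^{10}$ to $N-1$, the best linear code misses the Singleton dimension by at least $(b-3)/2$, and over large fields by at most $b$. The proof compares the Frobenius orbits of divisors on two determinantal hypersurfaces. We also show that the Delsarte linear programming (LP) bound equals the Singleton bound, for all block sizes, whenever the field has more elements than there are blocks. The gap is therefore invisible to this LP.
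\end{abstract}

\section{Introduction}

A word in the sum-rank metric is a tuple of matrices over $\Fq$, and its weight is the sum of their ranks. The metric includes the Hamming and rank metrics, and is used in multishot network coding, distributed storage and space-time coding \cite{MSK}. Its basic upper bound is the Singleton bound of Byrne, Gluesing-Luerssen and Ravagnani \cite{BGR}. Codes that attain it are called maximum sum-rank distance (MSRD) codes.

If the $t$ blocks have a common number of columns and $q>t$, the linearized Reed--Solomon codes of Mart\'inez-Pe\~nas \cite{MP18} are MSRD for every distance. For unequal blocks, MSRD codes have been constructed under additional conditions on the sizes or the distance \cite{BGR,Chen,MP24}. It is natural to expect that over a large field the Singleton bound is always close to the truth, as it is in the Hamming and rank metrics.

In the opposite direction, MSRD codes have been excluded by counting and geometric arguments \cite{BGR,AZ}, by eigenvalue methods \cite{AKR}, and by Delsarte's LP \cite{AGKP}. Abiad, Khramova, Polak and Zullo \cite{AKPZ} introduced a three-point semidefinite programming (SDP) bound and proved that Delsarte's LP agrees with the Singleton bound in the rank metric. They also listed many binary spaces with unequal blocks in which the LP excludes MSRD codes. As far as we know, all these obstructions disappear when the block sizes are fixed and $q$ grows.

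We ask how far the best linear code can be from the Singleton bound when the field is arbitrary. The answer turns out to depend on the arithmetic of the block sizes. Let $N$ be the total number of rows, and call the difference between the Singleton dimension and the largest dimension of a linear code the Singleton defect. Our results are the following.
\begin{itemize}
\item Suppose that the space consists of an $a\times a$ block and at least $15a^9$ smaller square blocks of sizes coprime to $a$. Over every finite field, a linear code of distance at least $N-1$ has dimension at most $3a/2$ (Theorem~\ref{thm:main}). For the sizes $(b+1,b,\dots,b)$, the Singleton bound is then too large by a factor of at least $4/3-o(1)$ in the exponent, as $b\to\infty$.
\item For the sizes $(b+1,b,\dots,b)$ with $b\ge4$ and every distance $15(b+1)^{10}\le d\le N-1$, we determine the defect up to a factor $2+o(1)$. It is at least $(b-3)/2$ for every $q$, and at most $b$ for $q>t$ (Corollary~\ref{cor:oneblock}).
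\item Suppose that the column numbers fill an interval $\{m_t,\dots,m_1\}$ with $7\le m_t<m_1$, and that each of them occurs in at least $15m_1^9$ square blocks. For all but fewer than $15m_1^{10}$ distances, we decide whether a linear MSRD code exists over some field. Outside that window, such codes exist only in two elementary ranges (Corollary~\ref{cor:typical}).
\item For all block sizes and $q>t$, the Delsarte LP bound equals the Singleton bound, and the SDP bound of \cite{AKPZ} is at least $1-t/(q-1)$ times as large (Theorem~\ref{thm:LP}). So the first three results cannot be obtained from that LP.
\end{itemize}

The idea of the main proof is as follows. Each block defines a determinantal hypersurface in the projective space of the code, and two such hypersurfaces have no common rational point. Each hypersurface is swept out by linear spaces, on which the other determinants are irreducible by Chevalley's theorem. We find a component of the intersection of two hypersurfaces that is transversal to both families of linear spaces. The number of its Frobenius conjugates must then divide both block sizes. If these are coprime, the component is defined over $\Fq$ and has a rational point, which is a contradiction.

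Point counting on the determinant of a space of invertible matrices is a classical tool for semifields over large fields; see Menichetti \cite{Men}. Our specialization step is the valuation argument behind the Lang--Nishimura lemma \cite{Nis}.

\paragraph{Structure of the paper.}
Section~\ref{sec:prelim} fixes notation and collects the known results that we use. Section~\ref{sec:LP} evaluates the optimization bounds for $q>t$. Section~\ref{sec:det}, which is independent of Section~\ref{sec:LP}, proves the determinantal bound. Section~\ref{sec:nonex} applies it to the Singleton defect and to MSRD codes, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries and existing bounds}\label{sec:prelim}

\subsection{Sum-rank-metric codes}

Let $\bfn=(n_1,\dots,n_t)$ and $\bfm=(m_1,\dots,m_t)$ be tuples of positive integers with $n_i\le m_i$ and $m_1\ge\dots\ge m_t$. Put $N=n_1+\dots+n_t$.

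\begin{definition}
The \textbf{sum-rank-metric space} is $\spac=\prod_{i=1}^t\Fq^{n_i\times m_i}$, with the weight $\srk(X)=\sum_i\rk(X_i)$. A \textbf{code} is a non-empty subset, and it is \textbf{linear} if it is an $\Fq$-subspace. Its \textbf{minimum distance} is the least value of $\srk(X-Y)$ over distinct codewords. For $1\le d\le N$, we write $\Lin$ for the largest dimension of a linear code of minimum distance at least $d$.
\end{definition}

Number the $N$ rows block by block, and let $\mu_1\ge\dots\ge\mu_N$ be their lengths. Thus the sequence $\mu$ repeats each $m_i$ exactly $n_i$ times. Set
\[
\sigma_d=\mu_d+\mu_{d+1}+\dots+\mu_N .
\]

\begin{theorem}[Singleton bound; {\cite[Theorem III.2]{BGR}}]
A code of minimum distance at least $d$ has at most $q^{\sigma_d}$ elements.
\end{theorem}

We call $\sigma_d-\Lin$ the \textbf{Singleton defect}. It vanishes exactly when a linear \textbf{MSRD code} exists.

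\begin{theorem}[\cite{MP18}]\label{thm:LRS}
If $m_1=\dots=m_t$ and $q>t$, a linear MSRD code exists for every $1\le d\le N$.
\end{theorem}

Let $N_1$ be the number of rows of length $m_1$. The next statement records two elementary cases; compare \cite[Section VII]{BGR} and \cite{MP24}.

\begin{corollary}\label{cor:easy}
If $q>t$, and either $d\le N_1+1$ or $d=N$, then a linear MSRD code exists.
\end{corollary}

\begin{proof}
Suppose that $d\le N_1+1$, and pad every block with zeros to $m_1$ columns. Theorem~\ref{thm:LRS} gives a code of codimension $m_1(d-1)$ in the padded space. It meets $\spac$ in dimension at least $\sum_i n_im_i-m_1(d-1)=\sigma_d$. For $d=N$, embed $\Fq^{m_t}$ linearly into a space of full-rank matrices in each block, and take the tuples of images.
\end{proof}

\subsection{The Delsarte LP bound and the SDP bound}

Fix a non-trivial additive character $\chi$ of $\Fq$. For $p\colon\spac\to\mathbb{R}$, let
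\[
\widehat p(Y)=\sum_X p(X)\,\chi\Big(\sum_i\tr(X_iY_i^\top)\Big).
\]
The \textbf{Delsarte bound} $\Del$ of \cite{Del,AGKP} is the optimum of the following LP, in which $p(X)$ depends only on the ranks of the blocks of $X$:
\begin{equation}\label{eq:LP}
\boxed{\begin{array}{ll}
\text{maximize}&\sum_X p(X)\\
\text{subject to}&p(0)=1,\quad p\ge0,\quad \widehat p\ge0,\\
&p(X)=0\quad\text{if }0<\srk(X)<d.
\end{array}}
\end{equation}
The Lov\'asz theta bound and the Ratio-type bound are at least $\Del$; see \cite{Sch,Fiol}.

The bound $\SDP$ of \cite{AKPZ} is the largest trace of a positive semidefinite matrix $(x_{u,v})$, indexed by $\spac$, subject to the following conditions. The entries are non-negative, $x_{0,0}=1$, $x_{0,u}=x_{u,u}$, and $x_{u,v}=0$ whenever the set $\{0,u,v\}$ has minimum distance less than $d$. By \cite[Proposition 4.2]{AKPZ}, $\SDP\le\Del$.

\subsection{Forms and varieties over finite fields}

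Varieties are taken over the algebraic closure $\K$. A point or vector is \textbf{rational} if it is defined over $\Fq$.

\begin{theorem}[Chevalley \cite{Che}]\label{thm:chev}
A form over $\Fq$ of degree $e\ge1$ in more than $e$ variables has a non-zero rational zero.
\end{theorem}

\begin{theorem}[Cafure and Matera \cite{CM}]\label{thm:CM}
Let $Z$ be an absolutely irreducible affine variety defined over $\Fq$, of dimension $r>0$ and degree $\delta$. If $q>2(r+1)\delta^2$, then
\[
\big||Z(\Fq)|-q^r\big|\le(\delta-1)(\delta-2)q^{r-1/2}+5\delta^{13/3}q^{r-1}.
\]
\end{theorem}

The following standard lemma lets us specialize generic objects at any prescribed rational point.

\begin{lemma}\label{l:val}
Let $E=\Fq(x_1,\dots,x_r)$ and $\xi\in\Fq^r$. There is a valuation ring $\mO$ of $E$ that contains $\Fq[x_1,\dots,x_r]$, has residue field $\Fq$, and in which $x_l$ reduces to $\xi_l$. Moreover:
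\begin{itemize}
\item[(a)] every non-zero vector or polynomial over $E$ has a scalar multiple with entries in $\mO$ and non-zero reduction;
\item[(b)] every subspace of $E^k$ has a basis in $\mO^k$ whose reduction is linearly independent.
\end{itemize}
\end{lemma}

\begin{proof}
Expand a polynomial in the $x_l-\xi_l$, and let its valuation be the lexicographically smallest exponent that occurs. For (a), divide by an entry of smallest valuation. For (b), take a generator matrix and a maximal square submatrix whose determinant has smallest valuation. Multiply by the inverse of that submatrix and use Cramer's rule.
\end{proof}

\section{Large fields: equivalence of the LP and Singleton bounds}\label{sec:LP}

The optimum of \eqref{eq:LP} is known in the rank metric, and in the Hamming metric over large fields; see \cite[Section 3]{AKPZ}. In this section we compute it for arbitrary blocks when $q>t$.

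The \textbf{support} of $X\in\spac$ is the tuple of column spaces of its blocks. For a tuple $U=(U_1,\dots,U_t)$ of subspaces $U_i\le\Fq^{n_i}$, let $M(U)$ be the space of words with support contained in $U$. Its dimension is $w(U)=\sum_i m_i\dim U_i$, and $M(U)^\perp=M(U^\perp)$.

For an integer $\rho\ge0$, M\"obius inversion gives a unique function $p_\rho$ that depends only on the support and satisfies
\begin{equation}\label{eq:moments}
\sum_{X\in M(U)}p_\rho(X)=\max\{1,q^{w(U)-\rho}\}\qquad\text{for all }U.
\end{equation}
By symmetry, $p_\rho$ depends only on the ranks of the blocks. For equal $m_i$ and $\rho=m_1(d-1)$, this is the formal support distribution of \cite[Section VI]{BGR}. Fan \cite{Fan} characterized its non-negativity by estimating alternating sums, and we use an estimate of the same kind.

\begin{lemma}\label{l:pos}
If $q>t$, then $p_\rho\ge0$.
\end{lemma}

\begin{proof}
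We have $p_\rho(0)=1$. Let $U\ne0$. Put $\beta(x)=\max\{0,q^{x-\rho}-1\}$ and $\Lambda=\{(i,l):0\le l<\dim U_i\}$. By M\"obius inversion and the $q$-binomial theorem, the sum of $p_\rho$ over the words with support exactly $U$ is
\[
\sum_{J\subseteq\Lambda}(-1)^{|J|}\tau(J),\qquad
\tau(J)=\beta\Big(w(U)-\sum_{(i,l)\in J}m_i\Big)\prod_{(i,l)\in J}q^l .
\]
Since $\beta(x-m)\le q^{-m}\beta(x)$, adding $(i,l)$ to $J$ multiplies $\tau(J)$ by at most $q^{l-m_i}$. Also
\[
\sum_{(i,l)\in\Lambda}q^{l-m_i}<\frac t{q-1}\le1.
\]
Hence the non-negative numbers $T_j=\sum_{|J|=j}\tau(J)$ satisfy $(j+1)T_{j+1}\le T_j$. It follows that $\sum_j(-1)^jT_j\ge0$.
\end{proof}

\begin{theorem}\label{thm:LP}
If $q>t$, then for all $\bfn$, $\bfm$ and $1\le d\le N$,
\[
\Big(1-\frac t{q-1}\Big)q^{\sigma_d}\le\SDP\le\Del=q^{\sigma_d}.
\]
\end{theorem}

\begin{proof}
Write $\sigma=\sigma_d$ and $\rho=\mu_1+\dots+\mu_{d-1}$, so that $\dim\spac=\rho+\sigma$. For any function $p$, Poisson summation gives
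\begin{equation}\label{eq:poisson}
\sum_{Y\in M(U)}\widehat p(Y)=q^{w(U)}\sum_{X\in M(U^\perp)}p(X).
\end{equation}
Choose $U$ so that $M(U^\perp)$ consists of the words that vanish outside the first $d-1$ rows. If $p$ is feasible for \eqref{eq:LP}, the right-hand side of \eqref{eq:poisson} is $q^\sigma$. Thus $\sum_Xp(X)=\widehat p(0)\le q^\sigma$.

Now take $p=p_\rho$. If $\sum_i\dim U_i<d$, then $w(U)\le\rho$, so $p$ vanishes on the non-zero words of weight less than $d$. By \eqref{eq:moments} and \eqref{eq:poisson},
\[
\sum_{Y\in M(U)}\widehat p(Y)=q^\sigma\max\{1,q^{w(U)-\sigma}\}.
\]
As $\widehat p$ depends only on the ranks, this means that $\widehat p=q^\sigma p_\sigma$. By Lemma~\ref{l:pos}, $p$ is feasible, and its value is $q^\sigma$.

For the SDP, let $S$ be the set of words of weight $N$ and put $c=q^{-\rho}$. For $u,v\in S$ define
\[
x_{0,0}=1,\qquad x_{0,u}=x_{u,0}=c,\qquad x_{u,v}=c\,p(u-v),
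\]
and let all other entries be zero. The linear constraints hold. The matrix $(p(u-v)-c)_{u,v\in\spac}$ has eigenvalues $0$ and $\widehat p(Y)$ for $Y\ne0$, so it is positive semidefinite. By taking a Schur complement, so is $(x_{u,v})$. Its trace exceeds
\[
c|S|=q^\sigma\prod_{i=1}^t\prod_{l=0}^{n_i-1}(1-q^{l-m_i})\ge\Big(1-\frac t{q-1}\Big)q^\sigma.\qedhere
\]
\end{proof}

\begin{remark}
The condition $q>t$ is sharp. For $\bfn=\bfm=(2,\dots,2)$, $d=3$ and $t\ge q$, the Ratio-type bound is below the Singleton bound \cite[Theorem 5.2]{AKPZ}. The range $t\ge q-1$ printed there should read $t\ge q$, in view of Theorem~\ref{thm:LRS}.
\end{remark}

\section{A determinantal bound for linear codes}\label{sec:det}

This section proves our main result.

\begin{theorem}\label{thm:main}
Let $\bfn=\bfm=(a,b_1,\dots,b_s)$, where each $b_i$ is smaller than $a$ and coprime to $a$. Assume that
\begin{itemize}
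\item[(i)] $s\ge15a^9$ and $q$ is arbitrary, or
\item[(ii)] $s\ge a^3$ and $q>15a^9$.
\end{itemize}
Then every linear code in $\spac$ of minimum distance at least $N-1$ has dimension at most $3a/2$.
\end{theorem}

Throughout the section we suppose, for a contradiction, that $\mC$ is such a code of dimension $k>3a/2$. Identify $\mC$ with $\Fq^k$ and put $b_0=a$. For $0\le i\le s$, let $\phi_i(f)$ be the block of size $b_i$ of the codeword $f$. So $\phi_i$ is a matrix of linear forms, which we also evaluate over extension fields. Let
\[
F_i=\det\phi_i,\qquad X_i=\{F_i=0\}\subseteq\PP^{k-1}.
\]
Writing $\cork$ for the dimension of the kernel, the distance hypothesis says that
\begin{equation}\label{eq:H}
\sum_{i=0}^s\cork\,\phi_i(f)\le1\qquad\text{for all non-zero }f\in\Fq^k.
\end{equation}
In particular, $X_i\cap X_j$ has no rational point when $i\ne j$.

By \eqref{eq:H}, the $a+b_i$ equations $\phi_0(f)e_1=0$ and $\phi_i(f)e_1=0$ have no non-zero rational solution when $i\ge1$. Thus $k\le a+b_i$, which gives $b_i>a/2$. It follows that $b_i\ge2$, $a\ge3$ and $5\le k<2a$. For all $0\le i\le s$ we also have
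\begin{equation}\label{eq:half}
k-b_i>a/2,\qquad\text{and hence}\qquad k-b_i\ge2.
\end{equation}

\begin{lemma}\label{l:q}
We have $q>15a^9$ and $s\ge a^3$.
\end{lemma}

\begin{proof}
It suffices to show that $q>s$. For each rational point $v$ of $\PP^{b_i-1}$, at least $q^{k-b_i}-1$ non-zero $f\in\Fq^k$ satisfy $\phi_i(f)v=0$. By \eqref{eq:H}, these sets are disjoint for different pairs $(i,v)$. For each $i$, their total size is at least
\[
\frac{q^{b_i}-1}{q-1}(q^{k-b_i}-1)\ge q^{k-1}(1+q^{-1})(1-q^{-2})>q^{k-1}.
\]
Therefore $(s+1)q^{k-1}<q^k$.
\end{proof}

\subsection{The kernel fibration of a block}

Fix $i$ and write $n=b_i$. Let $E=\Fq(x_2,\dots,x_n)$ and $x=(1,x_2,\dots,x_n)^\top$, and define
\[
W_i=\{f\in E^k:\phi_i(f)x=0\},\qquad r=\dim_EW_i\ge k-n.
\]
We regard the restriction of a form to $W_i$ as a form in $r$ variables over $E$.

\begin{lemma}\label{l:irr}
For $j\ne i$, the restriction $F_j|_{W_i}$ is non-zero and irreducible over $E$. Some entry of the adjugate of $\phi_i$ is non-zero on $W_i$.
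\end{lemma}

\begin{proof}
Apply Lemma~\ref{l:val} with $\xi=0$, and choose a basis of $W_i$ as in part (b). Its reduction spans an $r$-dimensional space $\overline W\subseteq\Fq^k$ on which $\phi_i(f)e_1=0$. By \eqref{eq:H}, every non-zero $f\in\overline W$ has $\cork\,\phi_i(f)=1$ and $F_j(f)\ne0$. The first of these facts proves the claim about the adjugate.

By the second fact and Theorem~\ref{thm:chev}, every non-constant factor of $F_j|_{\overline W}$ has degree at least $r$. Since $r>a/2\ge b_j/2$, this form is irreducible over $\Fq$. It is the reduction of $F_j|_{W_i}$. By Lemma~\ref{l:val}(a), a factorization of $F_j|_{W_i}$ over $E$ could be scaled and reduced to a factorization of $F_j|_{\overline W}$ with the same degrees. Hence $F_j|_{W_i}$ is irreducible.
\end{proof}

Since $i$ is arbitrary, every $F_j$ is non-zero and irreducible over $\Fq$.

Let $\Omega_i\subseteq\PP^{n-1}$ be the open set of points $v$ at which the linear map $f\mapsto\phi_i(f)v$ has its largest rank, namely $k-r$. The variety
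\[
I_i=\{(v,f)\in\Omega_i\times\PP^{k-1}:\phi_i(f)v=0\}
\]
is a $\PP^{r-1}$-bundle over $\Omega_i$, and its generic fibre is $\PP(W_i)$.

Where $\phi_i(f)$ has corank one, let $\kappa_i(f)\in\PP^{n-1}$ be its kernel. This map is a morphism, since it is given by any non-zero column of the adjugate. Define the open subset
\[
X_i^\circ=\{f\in X_i:\cork\,\phi_i(f)=1,\ \kappa_i(f)\in\Omega_i\}.
\]

\begin{lemma}\label{l:bundle}
The map $f\mapsto(\kappa_i(f),f)$ is an isomorphism, defined over $\Fq$, from $X_i^\circ$ onto a dense open subset of $I_i$. The hypersurface $X_i$ is irreducible over $\K$, and $r=k-n$.
\end{lemma}

\begin{proof}
The pairs in $I_i$ with $\cork\,\phi_i(f)=1$ form an open set, which is non-empty by Lemma~\ref{l:irr}. On this set, the second projection is inverse to the given map. So $X_i^\circ$ is irreducible of dimension $n+r-2$. As it is also open in $X_i$, this dimension equals $k-2$.

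The closure of $X_i^\circ$ is thus a component of $X_i$ that is fixed by Frobenius. Frobenius permutes the components transitively, because $F_i$ is irreducible over $\Fq$. Hence there is no other component.
\end{proof}

\begin{definition}
A \textbf{divisor} of $X_i$ is an irreducible closed subvariety $Z\subseteq X_i$ of dimension $k-3$. It is \textbf{exceptional} in $X_i$ if it does not meet $X_i^\circ$. Otherwise, it is \textbf{horizontal} in $X_i$ if $\kappa_i(Z\cap X_i^\circ)$ is dense in $\PP^{n-1}$, and \textbf{vertical} in $X_i$ if it is not.
\end{definition}

For $i\ne j$, the hypersurfaces $X_i$ and $X_j$ are distinct by Lemma~\ref{l:irr}. Every component of $X_i\cap X_j$ is therefore a divisor of both, although its type may be different in the two.

\subsection{Exceptional, horizontal and vertical divisors}

We examine the three types in turn.

\begin{lemma}\label{l:exc}
The hypersurface $X_0$ has at most $a^2(a-1)$ exceptional divisors.
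\end{lemma}

\begin{proof}
The map $f\mapsto\phi_0(f)v$ is given by an $a\times k$ matrix of linear forms in $v$. Its generic rank is $a$ by Lemma~\ref{l:bundle}. Let $\Delta(v)$ be a non-zero $a\times a$ minor. Choose a point of $X_0^\circ$ whose kernel is not a zero of $\Delta$, and a column $c(f)$ of the adjugate of $\phi_0(f)$ that is non-zero at that point.

The form $P(f)=\Delta(c(f))$ has degree $a(a-1)$ and does not vanish identically on $X_0$. If $f\in X_0$ and $P(f)\ne0$, then $c(f)$ spans the kernel of $\phi_0(f)$ and lies in $\Omega_0$, so $f\in X_0^\circ$. Every exceptional divisor is thus a component of $X_0\cap\{P=0\}$, and B\'ezout's theorem gives the bound.
\end{proof}

\begin{lemma}\label{l:hor}
Let $j\ne i$.
\begin{itemize}
\item[(a)] If a divisor is horizontal in $X_i$ and lies in $X_j$, then the length of its Frobenius orbit divides $b_j$.
\item[(b)] If $b_j\ge b_i$, then such a divisor exists.
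\item[(c)] If such a divisor also lies in $X_l$, where $l\ne i$, then $b_l=b_j$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $E'=\K(x_2,\dots,x_n)$, where $n=b_i$. This is a Galois extension of $E$ with group $\mathrm{Gal}(\K/\Fq)$. The divisors of $I_i$ that dominate $\Omega_i$ correspond to the irreducible hypersurfaces of the generic fibre. Equivalently, they correspond to the irreducible forms $g$ on $W_i\otimes_EE'$, taken up to scalars.

By Lemma~\ref{l:bundle}, the horizontal divisors of $X_i$ correspond to those $g$ that do not divide all entries of the adjugate of $\phi_i|_{W_i}$. This correspondence commutes with Frobenius. The divisor given by $g$ lies in $X_j$ exactly when $g$ divides $F_j|_{W_i}$.

Let $g$ be an irreducible factor of $F_j|_{W_i}$ over $E'$, and suppose that it has $h$ conjugates up to scalars. By Lemma~\ref{l:irr}, $F_j|_{W_i}$ is a scalar multiple of their product. Hence $b_j=h\deg g$, which proves (a). If $g$ also divides $F_l|_{W_i}$, the same argument gives $b_l=h\deg g$, which proves (c).

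Finally, suppose that $g$ divides all entries of the adjugate. These are defined over $E$, so all conjugates of $g$ divide them, and so does $F_j|_{W_i}$. One entry is a non-zero form of degree $b_i-1$, whence $b_j<b_i$. This proves (b).
\end{proof}

To exclude vertical divisors we use a further family of lines on $X_0$, along which the kernel moves linearly. These lines exist because $2k>3a$.

\begin{lemma}\label{l:vert}
For $j\ge1$, no component of $X_0\cap X_j$ is vertical in $X_0$.
\end{lemma}

\begin{proof}
Suppose that $Z$ is such a component, and let $S\subsetneq\PP^{a-1}$ be the closure of $\kappa_0(Z\cap X_0^\circ)$. The part of $I_0$ above $S\cap\Omega_0$ is irreducible, of dimension $\dim S+(k-a-1)\le k-3$. It contains a copy of $Z\cap X_0^\circ$, which has dimension $k-3$. So $S$ is a hypersurface, and $F_j$ vanishes on the whole of this part of $I_0$. The same holds for the conjugates of $S$.

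Let $A$ be a squarefree form over $\Fq$ that defines the union of these conjugates, and let $e\ge1$ be its degree. Over any extension field, we have shown that
\begin{equation}\label{eq:vert}
v\in\Omega_0,\quad A(v)=0,\quad\phi_0(f)v=0\qquad\Longrightarrow\qquad F_j(f)=0.
\end{equation}

Now let $v$ and $w$ be two vectors of $a$ independent indeterminates each, and let $R=\Fq(v,w)$. The system
\begin{equation}\label{eq:line}
\phi_0(f)v=0,\qquad\phi_0(f)w+\phi_0(g)v=0,\qquad\phi_0(g)w=0
\end{equation}
has $3a$ linear equations in $2k>3a$ unknowns. Fix a non-zero solution $(f,g)\in R^k\times R^k$. Then $\phi_0(yf+zg)(yv+zw)=0$ identically in $y$ and $z$.

The generic line spanned by $v$ and $w$ meets the reduced hypersurface $A=0$ in $e$ distinct points. They all lie in $\Omega_0$, since $\{A=0\}\setminus\Omega_0$ has codimension at least two in $\PP^{a-1}$. By \eqref{eq:vert}, there is therefore a polynomial $B\in R[y,z]$ with
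\begin{equation}\label{eq:div}
F_j(yf+zg)=A(yv+zw)\,B(y,z).
\end{equation}

We next specialize this identity. Let $v_0,w_0\in\Fq^a$ be any linearly independent vectors, and apply Lemma~\ref{l:val} with $\xi=(v_0,w_0)$. After multiplying $f$ and $g$ by a common scalar, and rescaling $B$ accordingly, the pair $(f,g)$ has entries in $\mO$ and a non-zero reduction $(f_0,g_0)$. This reduction satisfies \eqref{eq:line} with $(v_0,w_0)$ in place of $(v,w)$.

If $f_0=0$, then $g_0\ne0$ and $\phi_0(g_0)$ annihilates both $v_0$ and $w_0$, contrary to \eqref{eq:H}. So $f_0\ne0$. Since $\phi_0(f_0)v_0=0$, condition \eqref{eq:H} gives
\begin{equation}\label{eq:nonzero}
F_j(f_0)\ne0.
\end{equation}
In particular, the left-hand side of \eqref{eq:div} is non-zero, so $e\le b_j<a$.

By Theorem~\ref{thm:chev}, we can now choose $v_0\ne0$ with $A(v_0)=0$. Since $e<q$, we can choose $w_0$ with $A(w_0)\ne0$. These two vectors are linearly independent. For this choice, the coefficient of $z^e$ in $A(yv+zw)$ is a unit of $\mO$, so division with respect to $z$ shows that $B\in\mO[y,z]$. Setting $(y,z)=(1,0)$ in \eqref{eq:div} and reducing gives $F_j(f_0)=0$. This contradicts \eqref{eq:nonzero}.
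\end{proof}

\subsection{Proof of the bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each $1\le i\le s$, Lemma~\ref{l:hor}(b) provides a component $Z_i$ of $X_i\cap X_0$ that is horizontal in $X_i$. By Lemma~\ref{l:hor}(a), the length $h_i$ of its Frobenius orbit divides $a$. By Lemma~\ref{l:hor}(c), $Z_i$ does not lie in $X_l$ for $l\notin\{0,i\}$, since $b_l\ne a$. Hence $Z_1,\dots,Z_s$ are distinct divisors of $X_0$.

As $s\ge a^3$, Lemma~\ref{l:exc} shows that some $Z_i$ is not exceptional in $X_0$. It is not vertical in $X_0$ by Lemma~\ref{l:vert}, so it is horizontal in $X_0$. We apply Lemma~\ref{l:hor}(a) again, with the roles of the two blocks exchanged, and find that $h_i$ divides $b_i$. Since $\gcd(a,b_i)=1$, we obtain $h_i=1$.

Thus $Z_i$ is absolutely irreducible and defined over $\Fq$. Its dimension is $k-3>0$, and its degree is $\delta\le ab_i<a^2$. By Lemma~\ref{l:q},
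\[
q>15a^9>2(k-2)\delta^2
\qquad\text{and}\qquad
\frac{\delta^2}{\sqrt q}+\frac{5\delta^{13/3}}q<\frac1{\sqrt{15}}+\frac13<1.
\]
Theorem~\ref{thm:CM}, applied in a coordinate chart that meets $Z_i$, gives a rational point of $Z_i\subseteq X_0\cap X_i$. This contradicts \eqref{eq:H}.
\end{proof}

\section{The Singleton defect and non-existence of MSRD codes}\label{sec:nonex}

Shortening extends Theorem~\ref{thm:main} to other distances, and to spaces with further blocks of any shape.

\begin{theorem}\label{thm:general}
Let $d\le N-1$. Suppose that the first $d+1$ rows of $\spac$ contain an entire $a\times a$ block, and $15a^9$ entire square blocks whose sizes are smaller than $a$ and coprime to $a$. Then, for every $q$,
\[
\Lin\le\sigma_d-\Big(\mu_d+\mu_{d+1}-\frac{3a}2\Big).
\]
\end{theorem}

\begin{proof}
Let $\mC$ be a linear code of distance at least $d$, and let $\mC'$ be the subcode that vanishes on the last $N-d-1$ rows. Then
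\[
\dim\mC\le\dim\mC'+\sigma_d-\mu_d-\mu_{d+1}.
\]
Let $N'$ be the number of rows in the blocks named in the hypothesis. The remaining blocks contribute at most $d+1-N'$ to the weight of a word of $\mC'$. Projection to the named blocks is therefore injective on $\mC'$, and its image has distance at least $N'-1$. By Theorem~\ref{thm:main}, $\dim\mC'\le3a/2$.
\end{proof}

\subsection{$\bfn=\bfm=(a,b,\dots,b)$}

We first give two constructions for comparison.

\begin{proposition}\label{prop:lower}
Let $\bfn=\bfm=(a,b,\dots,b)$, with $a\ge b\ge2$ and $q>t\ge2$. Then
\[
L(q,\bfn,\bfm,N-1)\ge\min\{a,2b\},
\]
and $\Lin\ge b(tb-d+1)$ for $d\le tb$.
\end{proposition}

\begin{proof}
On the last $t-1$ blocks, Theorem~\ref{thm:LRS} gives a code of dimension $2b$ and distance $(t-1)b-1$. Take a subcode of dimension $\min\{a,2b\}$, and fill the first block by an injective linear map into a copy of $\F_{q^a}$ in $\Fq^{a\times a}$. This proves the first inequality. For the second, apply Theorem~\ref{thm:LRS} to $t$ blocks of size $b\times b$ and pad the first block with zeros.
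\end{proof}

\begin{corollary}\label{cor:oneblock}
Let $b\ge4$ and $\bfn=\bfm=(b+1,b,\dots,b)$.
\begin{itemize}
\item[(a)] If $t>15(b+1)^9$, then for every $q$,
\[
L(q,\bfn,\bfm,N-1)\le\frac{3(b+1)}2,\qquad\text{whereas}\qquad\sigma_{N-1}=2b.
\]
\item[(b)] If $15(b+1)^{10}\le d\le N-1$, then the Singleton defect is at least $(b-3)/2$ for every $q$, and at most $b$ for $q>t$.
\end{itemize}
\end{corollary}

\begin{proof}
Part (a) is Theorem~\ref{thm:main} with $a=b+1$. In (b), the first $d+1$ rows contain the first block and $15(b+1)^9$ further blocks, and $\mu_d=\mu_{d+1}=b$. The lower bound follows from Theorem~\ref{thm:general}. For the upper bound, $\sigma_d=b(N-d+1)$, while Proposition~\ref{prop:lower} gives $\Lin\ge b(N-d)$.
\end{proof}

\begin{remark}
Fix $b\ge4$, $t>15(b+1)^9$ and $q>t$, and let the size $a\ge b$ of the first block vary, always with $d=N-1$. By Theorem~\ref{thm:LP}, the Delsarte bound is $q^{2b}$ for every $a$. Linear codes attain it for $a=b$ and for $a\ge2b$. For $a=b+1$ they have at most $q^{3(b+1)/2}$ words. In particular, the restrictions on the block sizes in Theorem~\ref{thm:main} cannot simply be dropped.
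\end{remark}

\subsection{Spaces with many block sizes}

Recall that $N_1$ is the number of rows of the largest length $m_1$.

\begin{corollary}\label{cor:typical}
Suppose that $7\le m_t<m_1$, and that $\spac$ has at least $15m_1^9$ square blocks of each size from $m_t$ to $m_1$. The other blocks are arbitrary.
\begin{itemize}
\item[(a)] If $d\le N_1+1$ or $d=N$, then a linear MSRD code exists for every $q>t$.
\item[(b)] If $N_1+15m_1^{10}\le d\le N-1$, then for every $q$ the Singleton defect is at least $(\mu_{d+1}-6)/2>0$. In particular, no linear MSRD code exists over any finite field.
\end{itemize}
\end{corollary}

\begin{proof}
Part (a) is Corollary~\ref{cor:easy}. For (b), reorder the blocks with a given number of columns so that the square ones come first. This changes neither $\mu$ nor $\Lin$. Let $b=\mu_{d+1}$, so that $7\le b<m_1$ and $\mu_d+\mu_{d+1}\ge2b$.

If $b=m_1-1$, then the first $d+1$ rows contain at least $15m_1^9$ square blocks of size $b$, and we apply Theorem~\ref{thm:general} with $a=b+1$. If $b\le m_1-2$, they contain all square blocks of sizes $b+1$ and $b+2$, and we apply it with $a=b+2$. In both cases the defect is at least $2b-3(b+2)/2=(b-6)/2$.
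\end{proof}

The hypothesis holds for most long spaces with bounded blocks. Fix $M\ge8$, and draw $t$ shapes $n\times m$ independently and uniformly, subject to $7\le m\le M$ and $1\le n\le m$. As $t\to\infty$, Corollary~\ref{cor:typical} applies with probability tending to one, and it leaves fewer than $15M^{10}$ distances undecided.

\section{Concluding remarks}\label{sec:concl}

Once $q>t$, Delsarte's LP gives exactly the Singleton bound. We have shown that linear codes can still fall short of it by an unbounded number of dimensions, and at distance $N-1$ by a constant fraction of the dimension. The obstruction comes from the coprimality of the block sizes and persists over every finite field.

Several questions remain open. For the sizes $(b+1,b,\dots,b)$ with many blocks, distance $N-1$ and $q>t$, we only know that the optimal dimension lies between $b+1$ and $3(b+1)/2$. Our argument gives no information for two sizes with a common factor, or for spaces with few blocks, and we have not optimized the number $15a^9$.

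The constant-factor gap is proved only at very low rate. We do not know whether the defect grows in proportion to $N$ when both block sizes occur a linear number of times. Finally, the determinantal bound uses $\Fq$-linearity throughout. It would be interesting to know whether non-linear codes can approach the Delsarte bound in these spaces.

\end{document}
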